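# Finite Swarms of Collaborative Foragers with Weak Diffusion and Large Reward: Optimality at Every Size and the Number of Agents Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest-path guarantee of Jarne Ornia, Zufiria and Mazo for two-pheromone foraging concerns infinitely many agents. We study their finite stochastic swarm, with its update rule unchanged, on any $N$-vertex graph in which nest and food are non-adjacent and are not cut vertices. We take the diffusivity exponentially small and the reward exponentially large in a polynomial of $N$, and an exploration rate $\varepsilon\le 1/(10N)$. One choice of diffusivity and reward then works for all these rates and all swarm sizes, including a single agent: from any initial state, at all large times, each agent is on a shortest trip with probability at least $1-5N\varepsilon$.

We also determine how many agents are needed to meet a deadline. For a fixed deadline between $256N^3$ and the memory of the pheromone, and in the worst case over initial fields that encode distance estimates, the answer is $\Theta(\varepsilon^{-\kappa})$ for an explicit integer invariant $\kappa$. On triangular lattice arenas without obstacles $\kappa\le1$, and with enough memory one agent finds a shortest path from an empty field in polynomial time. An obstacle that takes $b$ steps to encircle forces $\kappa\ge b/4-4$ for some placement of nest and food.

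## 1 INTRODUCTION

Swarms of simple robots are often analysed by sending the number of agents to infinity. The limit removes the randomness that couples the agents to each other and to their environment. A designer, however, has to build a finite swarm, and needs to know whether it will work and how large it must be.

Foraging shows this difficulty clearly. Agents with no map and no direct communication must come to travel along a shortest path between a nest and a food source, guided by marks left on the ground. In the two-pheromone scheme of Panait and Luke [2], outbound agents lay the field that inbound agents follow, and conversely. Jarne Ornia, Zufiria and Mazo [1] formalised a scheme of this kind and showed that its mean field limit produces weights whose gradient follows shortest paths. Their argument rests on every vertex being eventually occupied at all times, which no finite swarm achieves. They left open the long-time behaviour of the finite system, and asked for guarantees on the number of agents that a given problem requires.

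Results for other ant models do not answer these questions. For ants that reinforce a path extracted from their own trajectory, convergence to geodesics has been proved on series-parallel graphs [3], and the outcome depends on the reinforcement rule [4] (see also [5]). The models in [6] and [8] describe flows or densities, and [7] treats trail refinement in continuous space. Ant Colony Optimization has polynomial running times for shortest paths [9, 10], but it stores and compares complete paths.

Two further works are close to our analysis. Amir and Bruckstein [11] showed that agents who each see and pursue a predecessor converge to shortest paths on pseudo-modular and chordal graphs, and can stay stuck around holes. Dann et al. [12] bounded the sample complexity of $\varepsilon$-greedy learning through a local measure of how easily a suboptimal policy can be improved. We know of no optimality guarantee for the rule of [1] that applies to small swarms on general graphs.

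This work has three goals:

1. To remove the mean field limit. We give a range of parameters in which swarms of **every** size forage almost optimally in the long run, from every initial state (Theorem 3).
2. To find, in that range, the number of agents needed to meet a deadline. We identify its exact exponent in $\varepsilon$ for every admissible graph, in the worst case over a class of initial fields (Theorem 4).
3. To relate this exponent to geometry. On lattice arenas it is at most one without obstacles, and an obstacle can make it proportional to the obstacle's size (Theorems 5 and 6).

The price is the parameter range, given in Assumption 2. It allows any evaporation rate, but it requires very weak diffusion and a very large reward, and it does not contain the values simulated in [1]. Proposition 1 shows that an exponentially large reward cannot be avoided in the first goal.

## 2 Preliminaries

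### 2.1 Notation

Time is discrete, and intervals such as $[s,t)$ are sets of integers. Superscripts distinguish the two pheromones. For $k\in\{1,2\}$ we write $\bar k=3-k$.

### 2.2 Graphs

Throughout, $G=(V,E)$ is a finite, simple, connected graph with $N$ vertices and maximum degree $\Delta$. We write $u\sim v$ for adjacency and $G[R]$ for the subgraph induced by $R$. Lengths count edges, $\delta(u,v)$ is the distance, and a path is a walk without repeated vertices.

**Definition 1** (see [17]). $G$ is *weakly modular* if the following holds for every vertex $o$ and all distinct $u,v$ at the same distance $j\ge1$ from $o$. If $u\sim v$, or if $u$ and $v$ have a common neighbour at distance $j+1$ from $o$, then they have a common neighbour at distance $j-1$ from $o$.

**Theorem 1** (Chepoi [16]). *If the clique complex of $G$ is simply connected and no vertex neighbourhood contains an induced cycle of length 4 or 5, then $G$ is weakly modular.*

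### 2.3 Random Walks

**Theorem 2** (Hitting times [18]). *Simple random walk started at $u$ reaches $v$ in expected time at most $2|E|\,\delta(u,v)$.*

Put $D=\Delta N^2$. Let $g(j)$ be the largest probability, over starting and target vertices, that simple random walk avoids the target for $j$ moves, with $g(j)=1$ for $j\le0$. Markov's inequality and the Markov property give

$$g(j)\le D/j\quad(j\ge1),\qquad \sum_{j\ge0}g(j)\le\sum_{j\ge0}2^{-\lfloor j/(2D)\rfloor}=4D. \tag{1}$$

## 3 Foraging Swarm Model

We recall the finite swarm of [1, System 1] and state the problems to be solved.

### 3.1 Foraging Problem

The graph has a nest $S$ and a food source $T$ at distance $d=\delta(S,T)$.

**Assumption 1.** We have $d\ge2$, and both $G-S$ and $G-T$ are connected.

In particular $N\ge3$. We do not need an odd cycle.

### 3.2 Agent Dynamics

Outbound agents occupy the *layer* $V^1=V\setminus\{T\}$, with *root* $o^1=S$. Inbound agents occupy $V^2=V\setminus\{S\}$, with root $o^2=T$. A *site* is a pair $(v,k)$ with $v\in V^k$, and $X$ is the set of all $2N-2$ sites. Layer $k$ carries weights $w^k_v(t)\ge0$, and $w^1_T=w^2_S=0$.

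At time $t$, an agent at $(v,k)$ moves to a neighbour $u$ of $v$ as follows.

- With probability $\varepsilon$ it *explores*, and $u$ is uniform among all neighbours.
- Otherwise it moves *greedily*, and $u$ is uniform among the neighbours maximising $w^{\bar k}_u(t)$.

Its new site is $(u,k)$, unless $u=o^{\bar k}$, in which case it changes layer and is at $(u,\bar k)$. Each agent uses fresh independent randomness at each step.

**Definition 2.** A *trip* is the walk of an agent between two consecutive changes of layer. Time $0$ counts as a change for an agent that starts at a root. An agent is *on course* at time $t$ if its move at time $t$ belongs to a trip of exactly $d$ moves, and *off course* otherwise.

### 3.3 Weight Dynamics

Let $\sigma^k_v(t)$ be $1$ if $(v,k)$ is occupied at time $t$ and $0$ otherwise. Let $M^k_v(t)=\max_{u\sim v}w^k_u(t)$. With evaporation rate $\rho\in(0,1)$, $q=1-\rho$, diffusivity $\lambda$ and reward $r$, the weights evolve as

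$$w^k_v(t+1)=q\,w^k_v(t)+\rho\,\sigma^k_v(t)\Big(1+r\,\mathbf 1\{v=o^k\}+\lambda M^k_v(t)\Big). \tag{2}$$

For $u\le t$ this implies

$$w^k_v(t)\ge q^{t-u}w^k_v(u),\qquad M^k_v(t)\ge q^{t-u}M^k_v(u). \tag{3}$$

**Assumption 2.** For some integer $H\ge10^3N^3$, called the *memory*,

$$0<\lambda\le\Big(\frac{\rho q}{N}\Big)^{48N}q^{8H},\qquad r\ge\lambda^{-N-1}. \tag{4}$$

**Assumption 3.** $0<\varepsilon\le1/(10N)$.

**Remark 1.** For any $\rho$ and $H$, condition (4) holds once $\lambda$ is small enough and $r$ is then large enough. It involves neither $\varepsilon$ nor the number of agents. With $\rho=1/H$ one can take $\log(1/\lambda)=O(N\log H)$ and $\log r=O(N^2\log H)$. We have not optimised constants.

**Lemma 1.** *Let $K=4N\ln(1/\lambda)/q^2$ and $B=4N(1+\rho H)/q$. Under Assumption 2,*

$$\rho^Nq^H\ge\lambda^{1/4}, \tag{5}$$

$$(\lambda K)^{-j}\ge4\lambda^{1/2-j}\quad\text{for }1\le j\le2N, \tag{6}$$

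$$2q^{-H}B^N\le\lambda^{-1/4}. \tag{7}$$

*Proof.* See the Appendix.

### 3.4 Foraging Swarm

**System 1.** A finite foraging swarm consists of $n\ge1$ agents that move as in Section 3.2, together with weights that follow (2). The *empty* initial state has all weights zero and all agents at $(S,1)$.

Assumptions 1–3 are in force from now on, unless we say otherwise.

**Problem 1.** For a fixed $n$, are the agents on course at large times?

**Problem 2.** How large must $n$ be for them to be on course by a given time?

## 4 Convergence Guarantees

In a finite swarm a site can stay empty for arbitrarily long, and its weight then becomes arbitrarily small. The danger is a local maximum away from the root, which would trap the agents following that field. We show that such maxima are absent while trips stay short, and that trips stay short while such maxima are absent.

Put $\theta=\lceil(N+2)\ln(1/\lambda)/\rho\rceil$, so that $q^\theta\le\lambda^{N+2}$. By (2),

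$$\|w(t+1)\|_\infty\le(q+\rho\lambda)\|w(t)\|_\infty+\rho(1+r),$$

and the fixed point $(1+r)/(1-\lambda)$ of this recursion is below $2r$. Hence there is a deterministic $t_1\ge\theta$, independent of $n$ and $\varepsilon$, such that all weights are at most $2r$ from time $t_1-\theta$ on. For the empty initial state we take $t_1=0$ instead, and set $w=\sigma=0$ at negative times.

**Definition 3.** A visit to a non-root site $(v,k)$ at time $u$ is *strong* if $M^k_v(u)\ge r\lambda^N$.

**Lemma 2.** *Suppose that an agent is at $(o^k,k)$ at some time at least $s$.*

*(a) If it then reaches a non-root site $(v,k)$ at time $u$ without changing layer, every visit to $(v,k)$ during $[u,s+H]$ is strong.*

*(b) If it then follows a shortest path and reaches $o^{\bar k}$ at time $u$, then $M^k_{o^{\bar k}}(t)\ge r\lambda^{d-3/4}$ for $t\in[u,s+H]$.*

*Proof.* See the Appendix.

The next lemma is the key estimate. It holds however long ago the last visit took place.

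**Lemma 3.** *If the last visit to a non-root site $(v,k)$ before time $t$ was strong and took place at a time $u^*\ge t_1$, then*

$$w^k_v(t)\le q\lambda K\,M^k_v(t).$$

*Proof.* Drop the index $k$ and write $M=M_v(t)$. By (3), $M\ge q^{t-u^*}r\lambda^N$. Unrolling (2) from $s=u^*-\theta$ gives

$$w_v(t)=q^{t-s}w_v(s)+\frac\rho q\sum_{u=s}^{u^*}\sigma_v(u)\,q^{t-u}\big(1+\lambda M_v(u)\big).$$

The first term is at most $2r\lambda^{N+2}q^{t-u^*}\le\lambda M$. In the sum,

$$q^{t-u}\le q^{t-u^*}\le M/(r\lambda^N)\le\lambda M,$$

and $q^{t-u}M_v(u)\le M$ by (3). Since $\rho(\theta+1)\le(N+2)\ln(1/\lambda)+2$, we obtain

$$w_v(t)\le\frac{\lambda}{q}\big(5+2(N+2)\ln(1/\lambda)\big)M\le\frac{\lambda}{q}\,4N\ln(1/\lambda)\,M=q\lambda KM.\qquad\square$$

**Definition 4.** A time $t$ is *good* if both of the following hold.

- **(G1)** Every site was occupied at some time in $[t_1,t)$, and the last visit before $t$ to each non-root site was strong.
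- **(G2)** $M^1_T(t)\ge r\lambda^{d-3/4}$ and $M^2_S(t)\ge r\lambda^{d-3/4}$.

**Lemma 4.** *Consider consecutive greedy moves of an agent, all made at good times.*

*(a) From any site, the agent changes layer within $3N$ such moves.*

*(b) From a root, it changes layer after exactly $d$ such moves.*

*Proof.* Let the moves begin at time $t$, and let the agent follow $w=w^k$ towards $o=o^k$. Write $x_u$ for its vertex and $\mu_u=M^k_{x_u}(u)$, so that $w_{x_{u+1}}(u)=\mu_u\le2r$. By Assumption 1 and (G1) we have $\mu_u>0$, so $x_{u+1}\in V^k$. If $x_{u+1}\ne o$, then (3) and Lemma 3 give

$$\mu_{u+1}\ge qM^k_{x_{u+1}}(u)\ge\frac{\mu_u}{\lambda K}>\mu_u. \tag{8}$$

For (b), condition (G2) gives $\mu_t\ge r\lambda^{d-3/4}$. If the agent had not arrived after $d$ moves, (8) and (6) would give $\mu_{t+d}\ge4r\lambda^{-1/4}>2r$, which is impossible.

For (a), suppose that the agent has not arrived after $N$ moves. Then $x_{u+1}=x_{u'+1}=z$ for some $t\le u<u'<t+N$. By (8),

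$$w_z(u')=\mu_{u'}>\mu_u=w_z(u),$$

so $(z,k)$ was occupied during $[u,u')$. The last such visit was strong, and therefore $\mu_{u'}\ge q^N\rho\lambda\cdot r\lambda^N\ge r\lambda^{N+5/4}$. Another $N+2$ moves from time $u'$ without arrival would again give $\mu\ge4r\lambda^{-1/4}$. So the agent arrives within $2N+1$ moves. $\square$

Two kinds of event control the good times. A *tour* is a walk in which an agent, in this order,

1. goes to $(S,1)$;
2. traverses a spanning tree of $G[V^1]$ and returns to $S$;
3. follows a shortest path to $T$;
4. traverses a spanning tree of $G[V^2]$ and returns to $T$;
5. follows a shortest path to $S$.

For each starting site we fix one tour with fewer than $7N$ moves. Next, put $H'=\lfloor H/2\rfloor$. A *lapse* is an interval of $H'$ times during which some agent never makes $5N$ consecutive greedy moves.

**Lemma 5.** *Suppose that some agent performs a tour starting at time $s\ge t_1$.*

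*(a) All times in $[s+7N,s+H]$ are good.*

*(b) If $[s,t)$ contains no lapse, all times in $[s+7N,t]$ are good.*

*Proof.* The tour reaches every site from the root of its layer, and contains a shortest path in each direction. So (a) follows from Lemma 2.

For (b), let $s+H<u\le t$, and assume inductively that all times in $[s+7N,u)$ are good. This range contains $[u-H',u)$, where every agent makes $5N$ consecutive greedy moves. By Lemma 4, during these moves the agent changes layer and then completes a shortest trip in each direction. Lemma 2(b) gives (G2) at time $u$.

Moreover, at time $u-1$ every agent is in a trip that began after time $u-H'$. By Lemma 2(a), all visits to non-root sites at time $u-1$ are strong. Hence (G1) passes from $u-1$ to $u$. $\square$

We can now answer Problem 1. The proof compares the number of exploratory moves needed to repair the field with the number needed to damage it, an idea familiar from stochastic stability in games [14].

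**Theorem 3.** *Let Assumptions 1–3 hold. For every $n\ge1$, every initial state, every agent and every $t\ge t_1+\varepsilon^{-16N}$,*

$$\Pr[\text{the agent is off course at time }t]\le5N\varepsilon.$$

*Proof (Theorem 3).* Let $I=[t-3N,t+N)$. By Lemma 4, the agent is on course at time $t$ if all times in $I$ are good and it does not explore during $I$. It explores during $I$ with probability at most $4N\varepsilon$. It therefore suffices to show that all times in $I$ are good with probability at least $1-2\varepsilon$.

Given the past, each agent performs its tour using only exploratory moves with probability at least $(\varepsilon/N)^{7N}\ge p:=\varepsilon^{14N}$. These events are conditionally independent across agents, since exploratory moves ignore the weights. Put $L=\lceil\varepsilon^{-15N}\rceil$, so that $(1-p)^L\le1/(pL)\le\varepsilon$.

*Case $n\ge L$.* With probability at least $1-\varepsilon$, some agent performs a tour starting at time $t-10N$. Then Lemma 5(a) applies.

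*Case $n<L$.* With probability at least $1-\varepsilon$, the first agent performs a tour starting at one of the times $t-10N-7Nj$, where $0\le j<L$. All these times are at least $t_1$. By Lemma 5(b), it remains to exclude a lapse between the earliest of them and $t+N$.

An interval of $H'$ times contains $100N^2$ disjoint blocks of length $5N$. In a lapse, some agent explores in each block. Since $5N\varepsilon\le1/2$ and $N\ge3$, we have $(5N\varepsilon)^{2N}\le\varepsilon$. For a given agent and interval the probability is thus at most

$$(5N\varepsilon)^{100N^2}\le\varepsilon^{50N}.$$

There are at most $L\cdot18NL\le72N\varepsilon^{-30N}$ choices of agent and interval. A lapse therefore has probability at most $72N\varepsilon^{20N}\le\varepsilon$. $\square$

**Corollary 1.** *Let $F(t)$ count the arrivals of inbound agents at the nest up to time $t$. For every $n\ge1$,*

$$\liminf_{t\to\infty}\frac{E[F(t)]}{nt}\ge\frac{1-5N\varepsilon}{2d}.$$

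*No rule of motion achieves a long-run rate above $1/(2d)$.*

*Proof.* An agent that is on course at $j$ times before $t$ completes at least $j/d-1$ trips by time $t$, and every second trip ends at the nest. Conversely, every round trip takes at least $2d$ moves. $\square$

Theorem 3 does need a condition like (4).

**Proposition 1.** *Fix $\rho$ and drop Assumption 2. There are $c,d_0>0$ with the following property. Let $G$ be a path from $S$ to $T$ of length $d\ge d_0$, and let $n=1$, $\lambda\le1/2$ and $0\le r\le e^{cd}$. Then, from the empty initial state and for all sufficiently small $\varepsilon$, the bound in Theorem 3 fails at arbitrarily large times.*

*Proof.* See the Appendix.

## 5 The Number of Agents

Theorem 3 allows a very long transient, and it is there that the size of the swarm matters. Up to time $H$, we describe the transient by integer distance estimates.

### 5.1 Distance Labels

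**Definition 5.** A *labelling* gives each site a value $\ell^k(v)\in\{0,\dots,N-1\}\cup\{\infty\}$. We put $\ell^1(T)=\ell^2(S)=\infty$ and $\underline\ell^k(v)=\min_{u\sim v}\ell^k(u)$. Each root must have label $0$ or $\infty$, and every other site with a finite label must satisfy $\underline\ell^k(v)<\ell^k(v)$. The labelling is *complete* if every site has a finite label.

A site is *loose* if it is a root with label $\infty$, or a non-root site with $\ell^k(v)>1+\underline\ell^k(v)$.

A label is never smaller than the distance to the root. Hence $\Lambda^k:=1+\underline\ell^k(o^{\bar k})\ge d$. We call the labelling *optimal* if $\Lambda^1=\Lambda^2=d$. Along sites that are not loose, labels grow by at most one per step. Therefore

$$\text{every path from }o^k\text{ to }o^{\bar k}\text{ of length less than }\Lambda^k\text{ meets a loose site of layer }k. \tag{9}$$

A *descent* from $(v,k)$ is a move to a neighbour minimising $\ell^{\bar k}$. We say that a label is *in sight* at $(v,k)$ if $\underline\ell^{\bar k}(v)<\infty$. For a complete labelling this holds at every site.

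**Definition 6.** An initial state is *labelled* if, for some complete labelling $\ell_0$, every site satisfies

$$r\lambda^{\ell^k_0(v)+1/4}\le w^k_v(0)\le r\lambda^{\ell^k_0(v)-1/4}.$$

The agents may start anywhere. For the empty initial state we set $\ell_0\equiv\infty$.

**Remark 2.** The mean field fixed point of [1] gives weight $(1+\lambda+r\lambda^j)/(1-\lambda^2)$ to a site at distance $j$ from its root. Computed on any spanning subgraph that satisfies Assumption 1, it is a labelled state of $G$. Labelled states thus include the classical situation in which a shortcut opens after a trail has formed [20].

We let the labels evolve by asynchronous Bellman–Ford updates [15]. A loose site occupied at time $t$ receives, at time $t+1$, the label $0$ if it is a root and $1+\underline\ell^k_t(v)$ otherwise. No other label changes. Let $\tau$ be the first time at which $\ell_t$ is optimal. Labels never increase, so they remain optimal after $\tau$.

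**Lemma 6.** *From a labelled or empty initial state, each $\ell_t$ is a labelling. For $t\le H$, a site with infinite label has weight zero, and a site with finite label $j$ satisfies*

$$r\lambda^{j+1/2}\le w^k_v(t)\le2r\lambda^{j-1/4}. \tag{10}$$

*Consequently, every greedy move at a time $t\le H$ is a descent for $\ell_t$, and it is uniform over all neighbours if no label is in sight.*

*Proof.* See the Appendix.

Along greedy moves within a trip, the smallest label in sight strictly decreases. So the following hold up to time $H$.

- **(D1)** An agent with a label in sight changes layer within $N$ consecutive greedy moves.
- **(D2)** A trip that starts at or after $\tau$ with $d$ greedy moves is a shortest trip.

For a fixed labelling, consider a single *test walker* on $X$. It explores with probability $\varepsilon$ and otherwise makes a descent. The descent is chosen by an adversary if a label is in sight, and uniformly if not.

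**Lemma 7.** *Suppose that, for every non-optimal labelling that can occur, the test walker reaches a loose site in fewer than $m$ moves with probability at least $p$, from every site and against every adversary. Then, for $0<t\le H$,*

$$\Pr[\tau>t]\le\frac{4N^2m}{t}\Big(1+\frac1{np}\Big).$$

*Proof.* See the Appendix.

### 5.2 The Exploration Depth

Fix a complete, non-optimal labelling $\ell$. For $Y\subseteq X$, form $\overline Y$ by repeatedly adding to $Y$ any site all of whose descents end in the current set. Define

$$W_0=\overline{\{\text{loose sites}\}},\qquad W_{j+1}=\overline{W_j\cup\{\text{sites with some move into }W_j\}},$$

and $\phi(x)=\min\{j:x\in W_j\}$. Thus $\phi(x)$ is the number of well-chosen exploratory moves needed to reach a loose site from $x$ when ties are broken unfavourably.

**Definition 7.** The depth of $\ell$ is $\kappa(\ell)=\min\{j:W_j=X\}$. The *exploration depth* $\kappa=\kappa(G,S,T)$ is the maximum of $\kappa(\ell)$ over complete, non-optimal labellings.

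We use three properties of $\phi$.

- **(F1)** Any move decreases $\phi$ by at most one.
- **(F2)** Every site has a descent that does not decrease $\phi$.
- **(F3)** Both roots have $\phi=\kappa(\ell)$, and $\kappa(\ell)\le d-1$.

The first two are immediate from the construction. For the third, iterating (F2) from any site leads through both roots, so the roots maximise $\phi$. If $\Lambda^k>d$, then by (9) a shortest path from $o^k$ meets a loose site within $d-1$ moves.

The next theorem answers Problem 2. The exploration depth plays the part that the critical depth plays in simulated annealing [13].

**Theorem 4.** *Let Assumptions 1–3 hold, let $n\ge1$, and let $2\le t\le H-N$.*

*(a) From every labelled initial state, each agent satisfies*

$$\Pr[\text{off course at time }t]\le2N\varepsilon+\frac{32N^3}{t}\Big(1+\frac{(\Delta/\varepsilon)^{\kappa}}{n}\Big).$$

*(b) If $\kappa\ge1$, there is a labelled initial state, with all agents at the nest, for which*

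$$\Pr[\text{some agent is on course at some time in }[0,t]]\le nt\,(N\varepsilon)^{\kappa}.$$

*Proof (Theorem 4).* (a) Fix a complete, non-optimal labelling, and order the sites as they are added in the construction of $W_0,W_1,\dots$. At a site $x$ that is not loose, either every descent leads to an earlier site, or some move leads into $W_{\phi(x)-1}$.

A walker that descends in the first case, and makes that move in the second, reaches a loose site in fewer than $2N$ moves. At most $\kappa$ of them are of the second kind. So Lemma 7 applies with $m=2N$ and $p=\frac12(\varepsilon/\Delta)^\kappa$, because $(1-\varepsilon)^{2N}\ge\frac12$.

We may assume $t\ge2N$, since the bound is otherwise trivial. By (D1) and (D2), the agent is on course at $t$ if $\tau\le t-N$ and it does not explore during $[t-N,t+N)$. Lemma 7 at time $t-N\ge t/2$ gives (a).

(b) Choose $\ell$ with $\kappa(\ell)=\kappa$. By (F2) and (F3), there is a path of descents from $(S,1)$ to $T$ that avoids loose sites. Its length is at most $\Lambda^2$, and at least $\Lambda^1$ by (9). With the symmetric argument, $\Lambda^1=\Lambda^2>d$. By (9) again, no shortest trip can be completed before the first time $\zeta$ at which a loose site is occupied.

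We now choose weights that break ties in favour of large $\phi$. Put $w^k_{o^k}(0)=r$. For $v\ne S,T$ and $j=\ell^k(v)$, put

$$w^k_v(0)=r\lambda^j\,q^{-H}B^j\Big(1+\frac{\phi(v,\bar k)}N\Big).$$

By (7) and (F3) this is a labelled state.

Consider the normalised weights $c^k_v(u)=w^k_v(u)/(r\lambda^{\ell^k(v)}q^u)$ for $u\le\min(\zeta,H)$. They are non-decreasing in $u$, and constant at loose sites. By (2) and (10) the weight of a root stays at most $2r$, so there $c\le2q^{-H}$.

Now take a site $(v,k)$ that is not loose and has label $j\ge1$. By (10), $M^k_v(u)$ is attained at a neighbour $z$ with label $j-1$, and $\lambda M^k_v(u)\ge1$. Hence

$$c^k_v(u+1)-c^k_v(u)\le\frac{2\rho}{q}\,c^k_z(u).$$

If $c\le2q^{-H}B^{j-1}$ at all sites with label $j-1$, the total increase of $c^k_v$ is at most

$$\frac{4\rho H}{q}\,q^{-H}B^{j-1}<\frac{q^{-H}B^j}{N}.$$

Then $c\le2q^{-H}B^j$ at label $j$, so by induction this bound on the increase holds at every label. The increase is smaller than the initial gap between different values of $\phi$. Therefore, up to time $\min(\zeta,H)$, each greedy move is a descent with the largest available value of $\phi$. By (F2) it does not decrease $\phi$.

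Suppose that $\zeta\le t+N$. By (F1) and (F3), an agent occupying a loose site at time $\zeta$ has explored at least $\kappa$ times in its current trip. By (D1), successive explorations in one trip are at most $N$ steps apart. A union bound over the agent, the first of $\kappa$ successive exploration times, and the gaps gives

$$\Pr[\zeta\le t+N]\le n(t+N)N^{\kappa-1}\varepsilon^\kappa\le nt(N\varepsilon)^\kappa.$$

An agent on course by time $t$ completes a shortest trip by time $t+N$, so (b) follows. $\square$

**Corollary 2.** *Let $256N^3\le t\le H-N$. Let $n^*$ be the least $n$ for which, from every labelled initial state, each agent is on course at time $t$ with probability at least $1/2$. Then*

$$\frac{(N\varepsilon)^{-\kappa}}{2t}\le n^*\le\Big\lceil\frac{256N^3(\Delta/\varepsilon)^\kappa}{t}\Big\rceil.$$

*In particular, $n^*=\Theta(\varepsilon^{-\kappa})$ as $\varepsilon\to0$ with everything else fixed.*

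*Proof.* The lower bound follows from Theorem 4(b), and is trivial if $\kappa=0$. For $n$ equal to the upper bound, the right side in Theorem 4(a) is at most $\frac15+\frac18+\frac18<\frac12$. $\square$

### 5.3 On Local Shortening of Paths

The following condition bounds $\kappa$, and also covers the empty initial state. It is a variant of the falsification by fellow traveller property of geometric group theory [19].

**Definition 8.** The problem $(G,S,T)$ is *$h$-shortenable* if the following holds for $k=1,2$. For every path $P$ from $o^k$ to $o^{\bar k}$ longer than $d$, there is a shorter path with the same ends whose vertices in $V^k$ are within distance $h$ of $P$ in $G[V^k]$.

**Proposition 2.** *Let the problem be $h$-shortenable, and let $\ell$ be a non-optimal labelling with $\min(\Lambda^1,\Lambda^2)<\infty$. For some $k$, every path of descents from $(o^k,k)$ to $o^{\bar k}$ passes within $h$ moves of a loose site. In particular $\kappa\le h$.*

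*Proof.* Choose $k$ with $\Lambda^k\ge\Lambda^{\bar k}$, so that $\Lambda^k>d$ and $\Lambda^{\bar k}<\infty$. A path of descents $P$ from $(o^k,k)$ has length at most $\Lambda^{\bar k}\le\Lambda^k$. Let $P'=P$ if $P$ has length $d$, and otherwise let $P'$ be the shorter path of Definition 8. Then $P'$ has length less than $\Lambda^k$, so it meets a loose site by (9).

For a complete labelling, choose $P$ by (F2). Then (F1) and (F3) give $\kappa(\ell)\le h$. $\square$

**Proposition 3.** *If $G$ is weakly modular, the problem is $1$-shortenable.*

*Proof.* See the Appendix.

**Theorem 5.** *Let Assumptions 1–3 hold and let the problem be $h$-shortenable. From the empty initial state, for every $n\ge1$ and $1\le t\le H-N$, each agent satisfies*

$$\Pr[\text{off course at time }t]\le6\Delta N^2\varepsilon+\frac{450\,\Delta N^4}{t}\Big(1+\frac{(\Delta/\varepsilon)^h}{n}\Big).$$

*Proof (Theorem 5).* Fix a non-optimal labelling. While no label is in sight, the test walker performs simple random walk. Once a label is in sight, $N$ descents suffice to change layer. By (1), from any site it changes layer within $2D+N$ moves with probability at least $\frac12(1-N\varepsilon)\ge0.45$.

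If $\Lambda^1=\Lambda^2=\infty$, two changes of layer enclose a complete trip, which meets a loose site by (9). Otherwise, at most two changes of layer bring the walker to the root given by Proposition 2. From there, at most $N$ descents followed by at most $\min(h,N)$ prescribed exploratory moves reach a loose site. As $0.45^2\cdot0.9>\frac16$, Lemma 7 applies with $m=6D$ and $p=\frac16(\varepsilon/\Delta)^h$.

We may assume $t\ge4N$. With $s=\lfloor t/2\rfloor\ge t/3$, we obtain

$$\Pr[\tau>s]\le\frac{432\,\Delta N^4}{t}\Big(1+\frac{(\Delta/\varepsilon)^h}{n}\Big).$$

Suppose that $\tau\le s$ and the agent is off course at $t$. By (D2), one of the following occurs:

1. it explores during $[t,t+N)$;
2. for some $j\ge0$, it explores at time $t-j-1$ and then makes $j$ greedy moves without changing layer;
3. it moves greedily throughout $[s,t)$ without changing layer.

By Lemma 6 and (D1), the conditional probability of $j$ greedy moves without a change of layer is at most $g(j-N)$. By (1), the three events have total probability at most

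$$N\varepsilon+(N+4D)\varepsilon+g(t-s-N)\le6D\varepsilon+4D/t.$$

Adding the two estimates proves the theorem. $\square$

## 6 Lattice Arenas

The simulations in [1] use triangular lattices with and without obstacles. We now show that the exploration depth separates these two cases.

**Definition 9.** An *arena* is a finite connected induced subgraph of the triangular lattice in which the neighbours of each vertex induce a connected subgraph. An *obstacle* is a bounded face other than a unit triangle. Its *girth* is the length of a shortest cycle enclosing it.

An arena has no cut vertex, so Assumption 1 holds whenever $\delta(S,T)\ge2$. Arenas need not be convex.

**Theorem 6.** *Let $G$ be an arena.*

*(a) If $G$ has no obstacle, then for all $S,T$ with $\delta(S,T)\ge2$ the problem is $1$-shortenable and $\kappa\le1$.*

*(b) If $G$ has an obstacle of girth $b$, then there are $S,T$ for which $b/4-4\le\kappa<b/2$.*

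*Proof (Theorem 6).* (a) The clique complex is the plane graph with all its bounded faces filled in, so it is simply connected. Every vertex neighbourhood is an induced subgraph of a 6-cycle. Apply Theorem 1 and Propositions 3 and 2.

(b) *Placing the nest and the food.* Draw a ray from inside the obstacle that avoids all vertices. The *parity* of a walk is its number of crossings of the ray modulo 2. A cycle is odd exactly when it encloses the obstacle, so every odd closed walk has length at least $b$.

Take an enclosing cycle of length $b\ge6$. Choose $S$ and $T$ that cut it into arcs of lengths $\lceil b/2\rceil-1$ and $d'=\lfloor b/2\rfloor+1$. An $S$–$T$ walk with the parity of one arc forms an odd closed walk with the other arc, so it is at least as long as the first. Hence $d=\lceil b/2\rceil-1$, and $\kappa<b/2$ by (F3). For the lower bound we may assume $b>16$.

*A region that contains only the long way round.* Let $R$ be the set of vertices lying on $S$–$T$ walks that have the parity of the long arc and length at most $b-2$. Then $G[R]$ is connected and contains the long arc. For each $z\in R$, fix such a walk and split it at $z$ into $A_z$ and $A'_z$.

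An edge $yz$ of $G[R]$ forms one closed walk with $A_y$ and $A_z$, and another with $A'_y$ and $A'_z$. These two have the same parity and total length at most $2b-2$, so both are even. The parity of $yz$ is therefore the sum of the parities of $A_y$ and $A_z$. It follows that all closed walks in $G[R]$ are even. So all $S$–$T$ walks in $G[R]$ have the parity of the long arc, and the distance $\delta_R$ in $G[R]$ satisfies $\delta_R(S,T)=d'$.

Call $z\in R$ *inner* if $\delta_R(S,z)+\delta_R(z,T)\le b-4$. Inserting a step out and back shows that all neighbours of an inner vertex lie in $R$. Both $S$ and $T$ are inner. The neighbours of each induce a connected subgraph of a 6-cycle, which has diameter at most 4. In particular $G[R\cap V^k]$ is connected for $k=1,2$.

*The labelling.* On $R\cap V^k$, let $\ell^k$ be the distance to $o^k$ in $G[R\cap V^k]$. Extend it to $V^k$ one vertex at a time, giving each new vertex the label of an already labelled neighbour plus one. This is a complete labelling with $\Lambda^1=\Lambda^2=d'>d$, and no site over an inner vertex is loose.

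By the proof of Theorem 4(a), some sequence of moves from a root reaches a loose site with at most $\kappa$ moves that are not descents. Stop it at its first vertex $z$ that is not inner, so that $z\in R$. Keep only the part after its last visit to a root, which by symmetry we take to be $(S,1)$. Say that $m$ moves remain.

After the first of them, $\ell^2\le(d'-1)+4$. Each later descent lowers $\ell^2$ by one, and each other move raises it by at most one. Therefore

$$b-3\le\delta_R(S,z)+\delta_R(z,T)\le m+\big(d'+3-(m-1)+2\kappa\big)=d'+4+2\kappa.$$

Thus $2\kappa\ge d-7\ge b/2-8$. $\square$

On an arena without obstacles, fix a tolerance $\eta\in(0,1)$ and take $\varepsilon=\eta/(72N^2)$. By Theorems 5 and 6, a single agent started on the empty field is on course with probability at least $1-\eta$ from time $O(N^6/\eta^2)$ until time $H-N$. If $H=\lceil\varepsilon^{-16N}\rceil+N$, Theorem 3 extends this guarantee to all later times. With $\rho=1/H$, all parameters can then be chosen with polynomially many bits.

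With an obstacle of girth $b$, in contrast, Theorems 4(b) and 6 give a placement and a labelled state from which success with probability $1/2$ by a time $t\in[2,H-N]$ requires $nt\ge\frac12\,10^{\,b/4-4}$.

## 7 Discussion

The mean field model obtains optimality by keeping every vertex occupied. Our results show that weak diffusion and a large reward can replace this mechanism. A single choice of $(\rho,\lambda,r)$ gives

$$\sup_{n\ge1}\ \limsup_{t\to\infty}\ E[\text{fraction of agents off course at time }t]\le5N\varepsilon$$

for all $\varepsilon\le1/(10N)$. The error is linear in $\varepsilon$, as in [1], but time now tends to infinity first. We make no claim that the distribution of agents converges, or about how traffic divides among several shortest paths.

The parameters $\lambda$ and $r$ do not affect the gradient of the mean field fixed point, yet they decide whether a small swarm works at all. Once they are set as in (4), agents and time can be traded against each other. Up to factors depending only on the graph, and for deadlines in the range of Corollary 2, the worst-case cost is $\varepsilon^{-\kappa}$ agent-steps.

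Several questions remain open. We do not know whether $\lambda$ must be exponentially small in Theorem 3, or how hard $\kappa$ is to compute. The lower bound in Theorem 4 uses a constructed initial field and parameters satisfying (4). We have not shown that this field arises from the empty state, nor that other parameters cannot pass obstacles faster.

## Appendix: Proofs

*Proof (Lemma 1).* Condition (4) gives $\lambda^{1/4}\le(\rho q/N)^{12N}q^{2H}$, which implies (5).

Next, $\ln(1/\lambda)\le8N\lambda^{-1/(8N)}$ and $64N^2\le N^6$, so

$$4K^{2N}\le(64N^2/q^2)^{2N}\lambda^{-1/4}\le(N/q)^{12N}\lambda^{-1/4}\le\lambda^{-1/2}.$$

Since $K\ge1$, this gives (6).

Finally, $(1+\rho H)^N\le N^Ne^{\rho H}\le N^Nq^{-H}$. Hence $2q^{-H}B^N\le2(4N^2/q)^Nq^{-2H}\le\lambda^{-1/4}$. $\square$

*Proof (Lemma 2).* Let $o^k=v_0,\dots,v_j$ be a path in $G[V^k]$ whose sites are occupied at times $s\le u_0<\dots<u_j$. By (2),

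$$w^k_{v_0}(u_0+1)\ge\rho r,\qquad w^k_{v_i}(u_i+1)\ge\rho\lambda\,w^k_{v_{i-1}}(u_i).$$

Induction and (3) give $w^k_{v_i}(t)\ge r\rho^{i+1}\lambda^iq^{t-s}$ for $t>u_i$. By (5), this is at least $r\lambda^{i+1/4}$ when $t\le s+H$.

For (a), erase the loops of the agent's walk to obtain such a path with $v_j=v$, and use the bound at $v_{j-1}$. For (b), use it at $v_{d-1}$. $\square$

*Proof (Proposition 1).* Number the vertices $S=0,\dots,d=T$. All weights stay at most $\beta=2(1+r)$. Suppose that a shortest inbound trip is followed by a shortest outbound trip. When the latter begins, all weights of layer 1 are at most $q^d\beta$.

Let $f_j$ be the weight of $(j,1)$ just after the outbound trip marks it. By (2), $0\le f_j-\rho-\rho\lambda f_{j-1}\le q^d\beta$. With $f^*=\rho/(1-\rho\lambda)\in[\rho,2\rho]$, it follows that

$$|f_j-f^*|\le2^{-j}\beta+2q^d\beta.$$

Take $0<c<\min(\ln2,\ln(1/q))$ and $d_0$ large. When the agent reaches $T$,

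$$w^1_{d-1}=f_{d-1}>q^2f_{d-3}=w^1_{d-3},$$

and this inequality persists while the agent is inbound. The greedy move from $d-2$ therefore leads back towards $T$. So the next trip cannot be both shortest and purely greedy.

Consequently, among any $6d$ consecutive times the agent explores or is off course at least once. If the bound of Theorem 3 held at all of them, we would have $1\le6d(5N+1)\varepsilon$, which is false for small $\varepsilon$. $\square$

*Proof (Lemma 6).* An updated non-root site has a neighbour with a smaller label, and labels never increase. So every non-root site with a finite label keeps such a neighbour.

From the empty state, the largest finite label in a layer is always less than the number of its sites with finite labels, so it is at most $N-2$. Also, each occupied site has a finite label one step later, since it is a root or the agent has just come from a site of the same layer. Hence sites with infinite label have never been occupied, and have weight zero.

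We show by induction on $t$ that a site with finite label $j$ satisfies

$$r\lambda^{1/4}(\rho\lambda)^jq^t\le w^k_v(t)\le2+r\lambda^{j-1/4}.$$

Both bounds hold at $t=0$. For the lower bound at $t+1$, an unchanged label is covered by (3). A newly labelled root has weight at least $\rho r\ge r\lambda^{1/4}$. Any other updated site receives at least $\rho\lambda$ times the weight of a neighbour with label $j-1$.

For the upper bound, the new weight of an occupied site is a convex combination of its old weight and the bracket in (2). At a root the bracket is at most $1+r+\lambda(2+r\lambda^{-1/4})\le2+r\lambda^{-1/4}$. At another occupied site, with label $j$ at time $t+1$, all neighbours had labels at least $j-1$. So the bracket is at most $1+\lambda(2+r\lambda^{j-5/4})\le2+r\lambda^{j-1/4}$.

For $t\le H$, these bounds give (10), by (4) and (5). Since $2\lambda^{1/4}<1$, a smaller label always means a strictly larger weight. $\square$

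*Proof (Lemma 7).* Condition on the past at a time $s$ with $s+m\le H$ and $\ell_s$ not optimal. Let $f_j(x)$ be the largest probability, over adversaries, that the test walker for $\ell_s$ started at $x$ avoids loose sites for $j$ moves. Thus $f_j=0$ on loose sites, $f_0=1$ elsewhere, and $f_{m-1}\le1-p$.

Until a loose site is occupied, the labels do not change. By Lemma 6, each agent's transition law is then one that the adversary could choose. The agents' moves are conditionally independent given the past. So, writing $x_a(u)$ for the site of agent $a$, the process

$$\prod_{a=1}^nf_{s+m-1-u}\big(x_a(u)\big),\qquad s\le u<s+m,$$

stopped when a loose site is first occupied, is a supermartingale. Its final value is the indicator that no loose site is occupied during $[s,s+m)$. Hence this block produces a label change with conditional probability at least

$$\pi=1-(1-p)^n\ge\frac{np}{1+np}.$$

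There are at most $2N^2$ label changes in total. Summing over the $\lfloor t/m\rfloor$ consecutive blocks in $[0,t)$ gives $\pi\lfloor t/m\rfloor\Pr[\tau>t]\le2N^2$. This proves the claim for $t\ge m$, and it is trivial for $t<m$. $\square$

*Proof (Proposition 3).* We use the standard ladder construction for weakly modular graphs (see [17]). Let $P=(p_0,\dots,p_m)$ run from $o=o^k$ to $o^{\bar k}$, with $m>d$. Let $j\ge2$ be the first index with $\delta(o,p_j)<j$.

If $\delta(o,p_j)=j-2$, put $z_{j-2}=p_j$. Otherwise $\delta(o,p_j)=j-1$, and we let $z_{j-2}$ be a common neighbour of $p_{j-1}$ and $p_j$ at distance $j-2$ from $o$. In both cases $z_{j-2}\sim p_{j-1}$.

Suppose that $z_i\sim p_{i+1}$ is at distance $i\ge1$ from $o$. If $z_i=p_i$, put $z_{i-1}=p_{i-1}$. Otherwise Definition 1 gives a common neighbour $z_{i-1}$ of $z_i$ and $p_i$ at distance $i-1$. The construction ends with $z_0=o$.

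The walk $z_0,\dots,z_{j-2},p_j,\dots,p_m$, with $p_j$ listed once if it equals $z_{j-2}$, is shorter than $P$. Each $z_i$ is adjacent to the vertex $p_{i+1}\in V^k$ of $P$. Stopping the walk at its first visit to $o^{\bar k}$ and erasing loops gives the required path. $\square$
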